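# Existence of Policy Iteration for Markov Decision Processes with Continuous State and Action Spaces Is Independent of ZFC

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We determine the logical strength of the assertion that policy iteration can be carried out on continuous state and action spaces. Approximate policy iteration exists for every discounted Borel problem and all positive tolerances if and only if every projective set has a universally measurable selector. The equivalence persists for infinitely differentiable problems on cubes with a constant initial policy, and for linear quadratic problems with a Borel initial policy. These statements fail in Gödel's constructible universe and are equiconsistent with an inaccessible cardinal. We also construct one piecewise linear problem with rational coefficients, in which every maximum is attained, for which the existence of exact policy iteration is independent of the usual axioms of set theory (ZFC).**

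## I. INTRODUCTION

Convergence theorems for policy iteration start from the sequence of policies that the algorithm generates. For a finite Markov decision process (MDP) this sequence obviously exists. On continuous spaces each new policy must be greedy, and it must also be measurable so that it can be evaluated. Ma and Powell [1], following Bertsekas and Shreve [2], identify the existence of the sequence as the first obstacle to a continuous theory. They avoid it by assuming that every policy value function is a combination of finitely many continuous basis functions.

We ask whether the obstacle can be removed without an assumption on value functions. One might hope that compactness, smoothness, ergodicity, a good tie-breaking rule or a small tolerance in the maximization would be enough. We show that all of them together are not. The assertion that approximate policy iteration can always be carried out is equivalent to a selection principle that ZFC does not prove. Its consistency is equivalent to that of a large cardinal.

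The cause is that policy iteration can express negation. Maximizing over a continuous action acts as an existential quantifier over the reals. A state that is lured into a mediocre action can miss a better action that ripens one iteration later, and this takes complements. Successive iterations therefore climb the projective hierarchy. On the same problems, value iteration never leaves the continuous functions.

Section II reviews earlier work, and section III gives the model and the set-theoretic preliminaries. Section IV proves the main theorems. Section V gives a modified improvement step that exists in ZFC, section VI treats linear quadratic problems, and section VII concludes.

## II. LITERATURE REVIEW

The relevant work falls into three groups: 1) dynamic programming on general spaces, 2) obstructions to policy iteration, 3) related uses of set theory and computation.

### A. Dynamic programming on general spaces

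Blackwell [3] showed that a Borel problem need not have a nearly optimal Borel policy. Semianalytic functions and universally measurable policies [4], [2] resolved this for value iteration and for the existence of nearly optimal policies, but not for policy iteration. Analyses of that algorithm impose further structure [5], [1] or take the sequence of policies as given [1, Theorem 4.2]. The latter approach follows the error analysis for finite problems in [6].

### B. Obstructions to policy iteration

The closest work is that of Yu and Bertsekas [7]. They point out that improvement would be impossible if a policy's value were a function whose Bellman update is not universally measurable, and they design a mixed value and policy iteration method that avoids the issue. The idea that a nonmeasurable projection can block the algorithm is therefore not ours.

Granzotto et al. [8] give a continuous problem in which the optimum in an improvement step is not attained, and they regularize the algorithm for deterministic systems. A positive tolerance removes that kind of failure. To our knowledge, it was not known that nonmeasurability can be forced from continuous data, or what the existence of the algorithm is equivalent to.

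### C. Set theory and computation

Maitra, Purves and Sudderth [9] showed that measurability of the optimal return in Borel gambling problems with unbounded negative utility is equivalent to measurability of all $\Sigma^1_2$ sets. In our counterexamples rewards are bounded and the optimal value function is continuous. Projective functions are used for dynamic programming in [10], under the much stronger axiom of projective determinacy.

Our constructions borrow three ideas: simulating clocks and Boolean gates by policy iteration on finite MDPs [11], storing information in orbits of piecewise linear maps [12], and enforcing behavior by punishments [13]. Figure 1 summarizes the comparison.

| Source | Data | Difficulty | Finding |
|---|---|---|---|
| [1] | continuous, finite basis | existence | ensured by assumption |
| [7] | Borel | measurability | obstruction identified, algorithm changed |
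| [8] | continuous | attainment | counterexample, algorithm changed |
| Here | piecewise linear, smooth or Borel | measurability | equivalence and independence |

Fig. 1. Results on the existence of the policy sequence.

## III. ALGORITHM AND RELATED PRELIMINARIES

All proofs are carried out in ZFC. We write $I=[0,1]$ and abbreviate "universally measurable" to u.m.

### A. Markov decision process

A *Borel problem* is the discounted model of [2]. It has standard Borel state and action spaces $\mathcal S$ and $\mathcal X$, an analytic set $D\subset\mathcal S\times\mathcal X$ of feasible pairs with nonempty sections $D_s$, and a discount factor $\gamma\in(0,1)$. The reward $C$ is bounded, and each set $\{C>t\}$ is analytic. The state evolves by
$$S_{t+1}=S^M(S_t,x_t,W_{t+1}),$$
where $S^M$ is Borel and the $W_t$ are independent and uniform on $I$.

A *cube problem* is a deterministic problem in which $\mathcal S$ and $\mathcal X$ are finite-dimensional unit cubes and every action is feasible. We use two classes. The problem is *smooth* if $C$ and $S^M$ are $C^\infty$. It is *piecewise linear* if $\gamma$ is rational and $C,S^M$ are continuous and affine, with rational coefficients, on each of finitely many rational polyhedra.

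### B. Contraction operators

A *policy* is a u.m. map $\pi:\mathcal S\to\mathcal X$ whose graph lies in $D$. For bounded u.m. $V$, put
$$Q_V(s,x)=C(s,x)+\gamma\int_0^1V(S^M(s,x,w))\,dw,$$
$$M_\pi V(s)=Q_V(s,\pi(s)),\qquad MV(s)=\sup_{x\in D_s}Q_V(s,x).$$
Composition and integration preserve universal measurability [2, Section 7.7]. Hence $M_\pi$ is a monotone $\gamma$-contraction on the bounded u.m. functions, and its fixed point is the policy value $V^\pi$. The function $MV$ is defined pointwise and need not be measurable.

### C. Projective sets and selectors

The $\Sigma^1_1$ sets are the analytic sets, the $\Pi^1_\ell$ sets are the complements of $\Sigma^1_\ell$ sets, and the $\Sigma^1_{\ell+1}$ sets are the projections of $\Pi^1_\ell$ sets. A set is *projective* if it belongs to one of these classes. We use the following facts from [14].

- The hierarchy is strict, and each class is closed under Borel preimages. Analytic sets are u.m.
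- Every $\Sigma^1_1$ subset of $I^d$ is the projection of a $G_\delta$ subset of $I^{d+1}$. Every $\Sigma^1_{\ell+1}$ subset is the projection of a $\Pi^1_\ell$ subset of $I^{d+1}$.
- Uncountable standard Borel spaces are Borel isomorphic. Every nonatomic Borel probability measure on one is Borel isomorphic to Lebesgue measure on $I$.
- (Kondô) Every $\Pi^1_1$ subset of $I^2$ contains a $\Pi^1_1$ graph of a function with the same projection.

We also use three results from set theory.

- If ZFC is consistent, it does not decide whether all $\Sigma^1_2$ subsets of $I$ are Lebesgue measurable. This is false under Gödel's axiom $V=L$ [15], and true under Martin's axiom with $2^{\aleph_0}>\aleph_1$ [16].
- (Solovay [17, Theorem 2]) If an inaccessible cardinal is consistent with ZFC, so is the following: the continuum hypothesis holds, and for each projective $A\subset I^2$ with nonempty sections there is a Borel $f$ with $(z,f(z))\in A$ for Lebesgue almost every $z$.
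- (Shelah [18]) If all $\Sigma^1_3$ sets are Lebesgue measurable, then $\aleph_1$ is inaccessible in $L$.

*Definition 3.1 (Selection principle):* A *selector* for $A\subset I^2$ is a map $f:I\to I$ with $(z,f(z))\in A$ whenever the section $A_z$ is nonempty. The statement $\mathrm{Sel}_\ell$ says that every $\Pi^1_\ell$ subset of $I^2$ has a u.m. selector. The statement $\mathrm{Sel}$ says that $\mathrm{Sel}_\ell$ holds for all $\ell$.

By Borel embedding, these statements transfer to products of arbitrary standard Borel spaces.

*Proposition 3.1 (Strength of the principle):*

1. $\mathrm{Sel}_\ell$ implies that all $\Sigma^1_{\ell+1}$ sets are u.m.
2. $\mathrm{Sel}_1$ holds if and only if all $\Sigma^1_2$ subsets of $I$ are Lebesgue measurable.
3. ZFC + $\mathrm{Sel}$ is equiconsistent with ZFC + "there is an inaccessible cardinal".

*Proof:* 1) If $f$ is a selector for $A$, the projection of $A$ equals $\{z:(z,f(z))\in A\}$. This set is u.m. when $A$ and $f$ are. Induction from the $\Pi^1_1$ sets gives the claim.

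2) One direction is part 1. For the other, the isomorphism theorem for measures shows that all $\Sigma^1_2$ sets are u.m. Extend Kondô's function by zero outside its domain. Its preimages of Borel sets are Boolean combinations of $\Sigma^1_2$ sets, so it is u.m.

3) One direction follows from part 1 and Shelah's theorem. For the other, work in Solovay's model. Let $A$ be projective, and replace its empty sections by $I$. List the Borel probability measures on $I$ as $\mu_\alpha$, $\alpha<\omega_1$. Treating the atoms separately and applying the isomorphism theorem, we obtain a Borel set $B_\alpha$ with $\mu_\alpha(B_\alpha)=1$ and a Borel map $f_\alpha$ that selects from $A$ on $B_\alpha$.

Let $f(z)=f_\alpha(z)$ for the least $\alpha$ with $z\in B_\alpha$. Such an $\alpha$ exists because the point masses are listed. The map $f$ is Borel on each countable union $\bigcup_{\beta\le\alpha}B_\beta$, so it is $\mu_\alpha$-measurable for every $\alpha$. ∎

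### D. Algorithm details

> **Step 0:** Take a policy $\pi_0$ and tolerances $\epsilon_0,\epsilon_1,\ldots\ge0$.
>
> **Step 1:** For $k=0,1,\ldots$:
>
> **Step 1a:** Evaluate $V^{\pi_k}$.
>
> **Step 1b:** Choose any policy $\pi_{k+1}$ with $M_{\pi_{k+1}}V^{\pi_k}\ge MV^{\pi_k}-\epsilon_k$ at every state.

Fig. 2. Policy iteration with tolerances.

*Definition 3.2 (Run):* A *run* is an infinite sequence of policies as in figure 2. It is an *$\epsilon$-run* if every $\epsilon_k$ equals $\epsilon$, and it is *exact* if $\epsilon=0$.

All tie-breaking rules are allowed. Approximate evaluation is covered too, because a policy that is greedy for an estimate within $\delta$ of $V^{\pi_k}$ satisfies Step 1b with tolerance $2\gamma\delta$.

Step 1b gives $M_{\pi_{k+1}}V^{\pi_k}\ge V^{\pi_k}-\epsilon_k$. Iterating $M_{\pi_{k+1}}$ yields the standard bound
$$V^{\pi_{k+1}}\ge MV^{\pi_k}-\frac{\epsilon_k}{1-\gamma}\ge V^{\pi_k}-\frac{\epsilon_k}{1-\gamma}.\tag{1}$$
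So the values of every run with $\epsilon_k\to0$ converge uniformly to the optimal value function $V^*$. Only existence is in question.

## IV. EXISTENCE RESULTS AND PROOFS

We first prove that $\mathrm{Sel}$ is sufficient. Necessity takes three steps: we build logical gates, use them to generate the projective sets, and place the construction in a cube.

### A. Existence under the selection principle

A u.m. selector need not be projective, so $\mathrm{Sel}$ cannot simply be applied repeatedly. We instead keep a projective approximation of each policy's value, and fix it before the policy is selected.

*Theorem 4.1 (Sufficiency):* Assume $\mathrm{Sel}$. For every Borel problem, every initial policy with a projective graph, and all positive tolerances $\epsilon_k$, a run exists.

*Proof:* All projective sets are u.m. by proposition 3.1. Call a bounded function $f$ projective if $\{(y,t):t<f(y)\}$ is projective. Such functions are closed under sums, positive multiples, Borel substitution and suprema over sections of projective sets. The set where one exceeds another is projective.

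They are also closed under integration. For $f\ge0$, inner regularity shows that $\int f(y,w)\,dw>t$ exactly when some compact planar set of area greater than $t$ lies in $\{(w,u):0\le u<f(y,w)\}$. The compact sets form a standard Borel space on which area is Borel, so this condition is projective. Thus $Q_V$ is projective whenever $V$ is.

We claim the following. For each projective $\Gamma\subset D$ with nonempty sections and each $\eta>0$, there are a policy $\pi$ with graph in $\Gamma$ and a projective $\hat V$ with $\|V^\pi-\hat V\|_\infty\le\eta$.

The operator $M_\Gamma V(s)=\sup_{x\in\Gamma_s}Q_V(s,x)$ is a contraction that preserves projective functions. Put $\delta=(1-\gamma)\eta/2$. Take $\hat V=M_\Gamma^j0$, with $j$ so large that $\|M_\Gamma\hat V-\hat V\|_\infty\le\delta$. Let $\pi$ be a u.m. selector for
$$\{(s,x)\in\Gamma:Q_{\hat V}(s,x)>M_\Gamma\hat V(s)-\delta\}.$$
Then $\|M_\pi\hat V-\hat V\|_\infty\le2\delta$, which proves the claim.

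Apply the claim to the graph of $\pi_0$ with $\eta=\epsilon_0/4$ to obtain $\hat V_0$. Given $\pi_k$ and $\hat V_k$, apply it with $\eta=\epsilon_{k+1}/4$ to
$$\Gamma=\{(s,x)\in D:Q_{\hat V_k}(s,x)>M\hat V_k(s)-\epsilon_k/2\}$$
to obtain $\pi_{k+1}$ and $\hat V_{k+1}$. Since $\|V^{\pi_k}-\hat V_k\|_\infty\le\epsilon_k/4$, Step 1b holds. ∎

### B. Networks and gates

A *network* is a deterministic problem with finitely many *modes*. A state is a pair $(m,z)$, where $z$ lies in a cube attached to the mode $m$. The cube may be a single point. An action consists of one of finitely many *edges* $e$ leaving $m$ and a number $x\in I$. It earns $r_e(z)$ and leads to the point $F_e(z,x)$ of the edge's target mode. The network is smooth or piecewise linear if all $r_e$ and $F_e$ are.

Each mode has a *default* edge, whose map does not depend on $x$. The initial policy takes this edge everywhere. The *sink* is a one-point mode whose only edge is a loop with reward zero.

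In a deterministic problem, every function from states to actions has a value. A *formal $\epsilon$-run* is a sequence of such functions, measurable or not, that starts from the initial policy and satisfies Step 1b. We write $v_k$ for its values, and call $Q_{v_k}$ the *score* of an action at time $k$. Set
$$h_1=\frac{4\gamma}{1-\gamma},\qquad h_{n+1}=\frac{\gamma h_n}{2}.$$

*Definition 4.1 (Display):* In a formal run, mode $m$ *displays the set $A$ at time $n$* if

- $v_k(m,\cdot)\equiv0$ for $k<n$;
- $v_n(m,\cdot)=h_n$ on $A$, and $v_n(m,\cdot)\le h_n/4$ off $A$;
- $v_k(m,\cdot)\equiv h_n$ for $k>n$.

Our networks consist of the sink and the three components below. We call $\epsilon\ge0$ *small* if $\epsilon<\gamma/4$ and $\epsilon<h_n/4$ for each of the finitely many times $n$ used in the network.

*Clocks.* Each one-point mode $c_n$ has a default edge to the sink with reward zero, and one other edge. From $c_1$ this edge goes to the sink with reward $h_1/\gamma$. From $c_{n+1}$ it goes to $c_n$ with reward $-h_{n+1}/\gamma$.

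*Comparisons.* Let $T:I^d\to I^d$ and $g:I^d\to[-1,1]$. An orbit mode has a single loop, with map $T$ and reward $g$. Its value is always
$$G(z)=\sum_{j\ge0}\gamma^jg(T^jz).$$
The associated comparison mode has the cube $I^d$ and two edges with reward zero. The default edge goes to $c_1$. The other goes to the orbit mode and keeps $z$.

*Gates.* Suppose finitely many modes $m_i$ display sets $A_i$ at time $n$, and let $h=h_{n+1}$. A gate has a *read* edge to each $m_i$, with some map $F_i$. A *witness* for $z$ is a pair $(i,x)$ with $F_i(z,x)\in A_i$. Let $B$ be the set of $z$ that have a witness. The default edge has reward zero, and there are two kinds of gate.

- In a *positive* gate, the default edge goes to the sink and the read edges have reward $-h$.
- In a *negative* gate, the default edge goes to $c_{n+1}$ and the read edges have reward $-7h/4$.

*Lemma 4.1 (Behavior of the components):* The following hold in every formal $\epsilon$-run with $\epsilon$ small.

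1. $\gamma v_k(c_n)$ equals $0$ for $k<n$ and $h_n$ for $k\ge n$.
2. A comparison mode displays at time 1 a set $N$, possibly depending on the run, with
$$\{G<-\epsilon/\gamma\}\subset N\subset\{G\le\epsilon/\gamma\}.\tag{2}$$
3. At time $n+1$, a positive gate displays $B$ and a negative gate displays its complement. In both, $\pi_{n+1}$ chooses a witness on $B$ and the default edge off $B$.

Moreover, after any finite initial part of a formal run, the largest score is attained at every state.

*Proof:* 1) The second edge of $c_1$ always has score $h_1/\gamma>\epsilon$. Inductively, the second edge of $c_{n+1}$ has score $-h_{n+1}/\gamma$ before time $n$, and $h_{n+1}/\gamma$ from time $n$ on. It is therefore used exactly by the $\pi_k$ with $k\ge n+1$.

2) The default edge has score $0$ at time 0 and $h_1$ afterwards. The other edge always has score $\gamma G(z)\le h_1/4$. Take $N$ to be the set where $\pi_1$ uses the default edge.

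3) Since $\gamma h_n=2h$, the scores are as follows.

| Action | $k<n$ | $k=n$ | $k>n$ |
|---|---|---|---|
| positive, default | $0$ | $0$ | $0$ |
| positive, read | $-h$ | $h$ at a witness, otherwise $\le-h/2$ | $h$ |
| negative, default | $0$ | $0$ | $h$ |
| negative, read | $-7h/4$ | $h/4$ at a witness, otherwise $\le-5h/4$ | $h/4$ |

The action of $\pi_k$ is chosen by the scores at time $k-1$, while $v_k$ is the score of that action at time $k$. As $\epsilon<h/4$, the functions $\pi_0,\ldots,\pi_n$ use the default edge and have value zero, and $\pi_{n+1}$ acts as stated.

At a positive gate, $v_{n+1}$ is then $h$ on $B$ and $0$ elsewhere. At a negative gate, it is $h/4$ on $B$ and $h$ elsewhere. All later values equal $h$.

The scores at time $k$ depend only on $\pi_0,\ldots,\pi_k$, and in each case above the largest is attained. ∎

### C. Generating the projective sets

Fix one of the two classes. Call a tolerance *admissible* if it is zero in the piecewise linear class, or small in the smooth class. A set is *forced* if some mode of some network in the class displays it, at a fixed time, in every formal run with admissible tolerance.

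A positive gate with $F(z,x)=z$ delays a display by one step, so displays can be synchronized. By lemma 4.1, forced sets are therefore closed under finite unions, complements, projections and preimages under maps of the class. The set $N$ in (2) is not forced, because it depends on choices made by the run. The next proof removes this dependence.

*Lemma 4.2 (Universal forced sets):* In either class, for every $\ell\ge1$ there are a cube $P$ and a forced $\Pi^1_\ell$ set $A_\ell\subset P\times I^2$ whose sections over $p\in P$ include every $\Pi^1_\ell$ subset of $I^2$.

*Proof:* **Step 1: the set $(0,1]$ is forced.** Use one comparison mode on $I$, with $T$ the identity and $g(u)=(1-\gamma)(1/2-u)$. Then $G(u)=1/2-u$. By (2), $0\notin N$ and $(3/4,1]\subset N$. Gates reading this one mode display
$$\{t\in I:\ \exists x\in I,\ \ 3x/4\notin N\ \text{ and }\ (3x+t)/4\in N\}.$$
This set does not contain $0$. If $t>0$, the sequence $0,t/4,2t/4,\ldots$ enters $N$ before it leaves $I$. The term just before its first entry is at most $3/4$, and supplies the required $x$. So the set equals $(0,1]$, whatever $N$ is.

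**Step 2: orbit closures.** Let $\sigma(u)=1-|2u-1|$ act on each coordinate, and put
$$R=\{(a,b,t)\in I^d\times I^d\times I:\ \|\sigma^ja-b\|_\infty<t\text{ for some }j\ge0\}.$$
The set $R$ is relatively open, so it is the preimage of $(0,1]$ under a smooth map into $I$. It is therefore forced in the smooth class.

In the piecewise linear class, use a comparison mode with
$$T(a,b,t,u)=(\sigma a,b,t,u),\qquad g=\max\{0,t-\|a-b\|_\infty\}-(1-\gamma)u.$$
Here $G=G_0(a,b,t)-u$, where $G_0\ge0$ is positive exactly on $R$. By (2) with $\epsilon=0$, a point $(a,b,t)$ lies in $R$ exactly when $(a,b,t,u)\notin N$ for some $u\in(0,1]$. So $R$ is forced in this class too.

Quantifying over all $t\in(0,1]$ shows that the Borel relation "$b$ lies in the closure of the orbit of $a$" is forced. Hence so is
$$E_d=\{(p,z)\in I^{d+1}\times I^d:\ (z,1)\text{ lies in the closure of the orbit of }p\}.$$

**Step 3: every closed $Z\subset I^d$ is a section of $E_d$.** For $Z=\emptyset$ take $p=0$. Otherwise choose $z_1,z_2,\ldots\in Z$ whose set of cluster points is $Z$.

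An itinerary of $u$ records, for each $j$, an interval $I_0=[0,1/2]$ or $I_1=[1/2,1]$ that contains $\sigma^ju$. Every binary sequence is an itinerary. Points that share $j$ initial symbols are within $2^{-j}$ of each other.

Choose $a\in I^d$ whose itineraries at times $i^2,\ldots,(i+1)^2-1$ copy the first $2i+1$ symbols of itineraries of $z_i$, coordinate by coordinate. Then $\|\sigma^{i^2}a-z_i\|_\infty\to0$. Choose $y\in I$ with an itinerary that has the symbol 1 exactly at the times $i^2$, $i\ge1$. Then $\sigma^{i^2}y\to1$, and $\sigma^jy\le1/2$ at all other times. No iterate of $y$ equals 1, since all later iterates would be 0.

Thus $(z,1)$ lies in the orbit closure of $p=(a,y)$ exactly when $z$ is a cluster point of $(z_i)$.

**Step 4: climbing the hierarchy.** The set
$$E'_d=\{(p,z):\ \exists t\in(0,1],\ (p,(z,t))\in E_{d+1}\}$$
is forced. It is Borel, because it says that for some $j$ the orbit of $p$ has distance zero from the compact set $\{z\}\times[1/j,1]\times\{1\}$. Its sections include every countable union $\bigcup_jZ_j$ of closed sets. To see this, apply Step 3 to the closed set
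$$(I^d\times\{0\})\cup\bigcup_j(Z_j\times\{1/j\}).$$
So the complement of $E'_{\ell+2}$ is a forced Borel set whose sections include all $G_\delta$ subsets of $I^{\ell+2}$. Project out the last coordinate and take the complement, $\ell$ times in succession. The result is $A_\ell$. ∎

### D. From networks to cubes

*Lemma 4.3 (Filling in the cube):* For each of our networks there is a cube problem of the same class with the following properties, where $\pi_0\equiv0$.

1. For $\epsilon\le1$, restricting and rounding an $\epsilon$-run gives a formal $\epsilon/(1-\gamma)$-run of the network that consists of u.m. functions.
2. Every formal 0-run of the network that consists of u.m. functions extends to an exact run.
3. After any finite initial part of an exact run, the maximum in Step 1b is attained at every state.

*Proof:* Number the modes $0,\ldots,J$. Number the edges of each mode $0,\ldots,L$, with the default first, repeating it if necessary. Let $d$ be the largest dimension of a mode. We use states $(q,z)\in[0,J]\times I^d$ and actions $(a,x)\in[0,L]\times I$, and rescale at the end. The *network states* are those with $q$ an integer and all surplus coordinates zero.

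On the box $|q-m|\le1/4$, $|a-e|\le1/4$, use the reward and transition of edge $e$ at mode $m$. Surplus coordinates are ignored in the argument and set to zero in the result.

In the smooth class, extend these data by a product partition of unity in $q$ and $a$. In the piecewise linear class, extend each scalar component $f_{m,e}$, with values in an interval $[b,b']$, by
$$\max\Big\{b,\ \max_{m,e}\big[f_{m,e}-2(b'-b)(\rho(q-m)+\rho(a-e))\big]\Big\},$$
where $\rho(u)=\max\{0,|u|-1/4\}$. In both cases transitions stay in the state space, and for $a\le1/4$ the data do not depend on the action. Let the integer $K$ bound the absolute value of the extended reward.

Choose functions $\psi,\chi$ of the class with values in $I$, such that:

- $\psi=0$ on the integers, and $\psi=1$ at distance at least $1/4$ from them;
- $\chi(0)=0$, and $\chi=1$ on $[1/4,L]$.

Let $\kappa=\psi(q)\chi(a)$ in the smooth class and $\kappa=\min\{\psi(q),\chi(a)\}$ in the other. Subtract from the reward the penalty
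$$\Lambda(\psi(a)+\kappa),\qquad\Lambda=\frac{2K+3}{1-\gamma}.$$
All values are at most $K/(1-\gamma)$. So an action with penalty at least $\Lambda$ has score at most $-(K+3)/(1-\gamma)$.

1) We show by induction that, at network states, $\pi_k$ chooses $a$ within $1/4$ of an integer and pays a penalty of at most $\epsilon$. Given this for $k$, the policy stays in the network states. The value $v_k$ of its rounding then satisfies
$$0\le v_k-V^{\pi_k}\le\epsilon/(1-\gamma)\tag{3}$$
on those states. The default action has score at least $-(K+1)/(1-\gamma)$, so $\pi_{k+1}$ also chooses $a$ within $1/4$ of an integer. Rounding raises its score by exactly the penalty, which is therefore at most $\epsilon$. This completes the induction. By (3), the rounded action is greedy for $v_k$ up to $\epsilon+\gamma\epsilon/(1-\gamma)=\epsilon/(1-\gamma)$.

2) and 3) Along an exact run, (1) gives $V^{\pi_k}\ge V^{\pi_0}\ge-K/(1-\gamma)$ at every state. Actions with penalty at least $\Lambda$ are thus worse than the action $0$.

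If $q$ is farther than $1/4$ from every integer, it follows that the action $0$ is optimal. Otherwise only integer $a$ need be considered. The scores are then those of the corresponding network state, lowered by the constant $\Lambda\psi(q)$ when $a\ge1$. The better of the action $0$ and a network maximizer is optimal. This proves part 3. Making this choice at each step, and preferring the given network action in a tie, preserves universal measurability and proves part 2. ∎

### E. Independence and equivalence

Append to the network of lemma 4.2 a final positive gate with states $(p,z)\in P\times I$, which reads $A_\ell$ through the map $((p,z),x)\mapsto(p,z,x)$. Lemma 4.3 turns this network into a piecewise linear problem $\mathcal P_\ell$ or a smooth problem $\mathcal P_\ell^\infty$. Any discount factor may be used, rational in the first case.

*Theorem 4.2 (One problem for each level):* For each $\ell\ge1$ there is $\bar\epsilon>0$ such that, for every $\epsilon\in[0,\bar\epsilon]$, the following are equivalent.

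1. $\mathcal P_\ell$ has an exact run from $\pi_0\equiv0$.
2. $\mathcal P_\ell^\infty$ has an $\epsilon$-run from $\pi_0\equiv0$.
3. $\mathrm{Sel}_\ell$ holds.

In both problems, exact policy iteration never meets an unattained maximum.

*Proof:* Choose $\bar\epsilon\le1$ with $\bar\epsilon/(1-\gamma)$ small. A run as in statement 1 or 2 induces a formal run of u.m. functions with admissible tolerance. By lemma 4.1, one of these functions chooses at the final gate a number $x(p,z)$ with $(p,z,x(p,z))\in A_\ell$ whenever this is possible. For each $p$, the map $z\mapsto x(p,z)$ is a u.m. selector for the section of $A_\ell$ over $p$. Lemma 4.2 gives $\mathrm{Sel}_\ell$.

Conversely, assume $\mathrm{Sel}_\ell$. We build a formal 0-run of either network. Resolve ties at comparison modes in favor of the default edge, so that each set $N$ is closed. In the proof of lemma 4.2, every set up to the complement of $E'_{\ell+2}$ is then Borel. Every set that is projected, including at the final gate, is $\Pi^1_\ell$. Witnesses can therefore be chosen by u.m. selectors, and all displayed sets are u.m. by proposition 3.1. In all other ties take the first optimal edge and $x=0$.

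This formal run consists of u.m. functions. By lemma 4.3 it extends to an exact run, which is also an $\epsilon$-run. The last assertion is part 3 of that lemma. ∎

*Corollary 4.1 (Independence for one finitely specified problem):* Exact policy iteration from the zero policy can be carried out on the piecewise linear problem $\mathcal P_1$ if and only if every $\Sigma^1_2$ subset of $I$ is Lebesgue measurable. If ZFC is consistent, it neither proves nor refutes this. The same holds for $\mathcal P_1^\infty$ with any tolerance in $[0,\bar\epsilon]$.

This follows from theorem 4.2 and proposition 3.1.

*Theorem 4.3 (Strength of policy iteration):* The following are equivalent.

1. Every Borel problem has a run for every initial policy with a projective graph and all positive tolerances.
2. Every smooth cube problem has an $\epsilon$-run from the zero policy for every $\epsilon>0$.
3. Every $\mathcal P_\ell$ has an exact run from the zero policy.
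4. $\mathrm{Sel}$ holds.

These statements are false under $V=L$, and they are equiconsistent with an inaccessible cardinal.

*Proof:* Theorem 4.1 gives $4\Rightarrow1$, and $1\Rightarrow2$ is immediate. Theorem 4.2 gives $2\Rightarrow4$ and $3\Leftrightarrow4$. The last sentence follows from proposition 3.1. ∎

Three remarks clarify the scope of these results.

First, the construction has a consequence that needs no extra axiom. At the final gate of $\mathcal P_1$, one policy takes the read edge on a set whose sections include every $\Sigma^1_2$ subset of $I$. This set is not $\Pi^1_2$. Hence no exact run consists of Borel or analytically measurable policies. The same is true of the $\bar\epsilon$-runs of $\mathcal P^\infty_1$.

Second, the failure is not caused by our convention that policies be u.m. Add to the network a mode with state $p$, whose only edge leads to the state $(p,W)$ of the final gate, with $W$ uniform on $I$. Allow arbitrary functions as policies. By lemma 4.1, evaluating the new mode at the final gate's display time requires the Lebesgue measure of every $\Sigma^1_2$ subset of $I$. Under $V=L$, one of these expectations is undefined.

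Third, ergodicity does not help. Take a discount factor $\gamma'\in(\gamma,1)$, and restart from a fixed state with probability $1-\gamma/\gamma'$ at each step. Each policy value changes by an additive constant, so the runs are unchanged. Every policy now induces a uniformly ergodic chain, and hence a positive Harris chain as assumed in [1].

## V. EXTENSION TO A REGULARIZED IMPROVEMENT STEP

For continuous problems, a change to Step 1b restores existence in ZFC. It is related to the regularization of deterministic systems in [8].

*Proposition 5.1 (Existence after regularization):* Let $\mathcal S$ and $\mathcal X$ be compact metric spaces, let all actions be feasible, and let $C$ and $S^M$ be continuous in $(s,x)$. Start from a Borel policy. At each step let $\pi_{k+1}(s)$ maximize $\bar Q_k(s,\cdot)$, where $\bar Q_k$ is the least upper semicontinuous majorant of $Q_{V^{\pi_k}}$ on $\mathcal S\times\mathcal X$. Then all policies can be chosen Borel, their values increase, and
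$$\|V^*-V^{\pi_k}\|_\infty\le\gamma^k\|V^*-V^{\pi_0}\|_\infty.$$

*Proof:* An upper semicontinuous function has a Borel maximizer over a compact action space, and its maximum $U(s)=\max_x\bar Q_k(s,x)$ is upper semicontinuous [2, Proposition 7.33]. We have $U\ge MV^{\pi_k}\ge V^{\pi_k}$.

By Fatou's lemma $Q_U$ is upper semicontinuous. It dominates $Q_{V^{\pi_k}}$, so it dominates $\bar Q_k$. Thus $M_{\pi_{k+1}}U\ge U$, and iterating gives $V^{\pi_{k+1}}\ge U\ge MV^{\pi_k}$. It follows that $M^kV^{\pi_0}\le V^{\pi_k}\le V^*$. ∎

When $Q_{V^{\pi_k}}$ is continuous, as under the basis assumption of [1], this is ordinary policy iteration.

## VI. THE LINEAR QUADRATIC PROBLEM

The example in [1] is linear quadratic, and from a linear initial policy such problems present no difficulty of existence. With a Borel initial policy they are as hard as the general case. Consider the delay line
$$S^M((x_1,\ldots,x_{n+1}),x)=(x,x_1,\ldots,x_n),\qquad C(s,x)=-|x|^2,\tag{4}$$
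where the actions lie in a box centered at the origin. The optimal action is always zero.

*Theorem 6.1 (Linear quadratic problems):* $\mathrm{Sel}$ holds if and only if every problem of the form (4) has an $\epsilon$-run from every Borel policy, for every $\epsilon>0$.

*Proof:* One direction is theorem 4.1. For the other, fix a projective $A\subset I^2$. We construct an initial policy that makes (4) imitate a network.

**The network.** The set $A$ arises from a Borel set $A_0$ by projections and complements. Take a comparison mode with $T$ the identity, $g=-1$ on $A_0$ and $g=1$ elsewhere. By (2) it displays $A_0$. Add gates that display $A$, and a final positive gate that chooses witnesses for $A$. Let $n$ be the display time of the final gate. Add an entry mode whose only edge leads to the final gate and keeps $z$. Fix a small $\epsilon\in(0,1]$.

**Codes.** A *move* $\mu$ is a state-action pair of the network, with reward $r(\mu)$ satisfying $|r(\mu)|\le K$. List its mode, edge and coordinates in a vector $e(\mu)$. Append one nonnegative coordinate so that the squared length becomes $R-r(\mu)$, where $R$ is a large constant. We call the result the *code* of $\mu$. Put $K'=(R+K+n)/(1-\gamma)$, and choose *fines* $\Phi_1,\ldots,\Phi_n$ with
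$$\gamma\Phi_1>K'+1,\qquad\gamma\Phi_{i+1}>\Phi_i+K'+1.$$
Use (4) with this $n$, with the dimension of the codes, and with a box of half-width $\sqrt{\Phi_n}$.

**Ages.** An action $x$ is *lawful after* $x'$ in each of three cases:

- $|x|^2\ge\Phi_1$;
- $x$ is a code and $|x'|^2\ge\Phi_1$;
- both are codes, and the move of $x$ starts where the move of $x'$ ends.

An index $i\le n$ of a state is *open* if $x_i$ is not lawful after $x_{i+1}$ and $|x_j|^2<\Phi_{i-j}$ for all $1\le j<i$. The *age* of the state is its largest open index, or zero if there is none.

From age zero, a lawful action leads to age zero and any other action leads to age one. From age $i\ge1$, an action with $|x|^2\ge\Phi_i$ leads to age zero. If $i<n$, any other action leads to age $i+1$.

**The initial policy.** At age $i\ge1$, let $\pi_0$ play a fixed vector of squared length $\Phi_i$. At age zero, either $x_1$ is a code or $|x_1|^2\ge\Phi_1$. In the first case $\pi_0$ plays the code of the default move from the end of $x_1$. In the second it plays the code of the sink's default move. This policy is Borel.

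Take an $\epsilon$-run from $\pi_0$, and let $J_k=-V^{\pi_k}\ge0$ be the costs. By (1), $J_k\le K'$ at age zero for all $k\le n$.

**Fines are paid.** We claim that if $i\ge1$ and $i+k\le n$, then at age $i$ the policy $\pi_k$ chooses $|x|^2\ge\Phi_i$. In particular $J_k\ge\Phi_i$ there. This holds for $k=0$. Suppose it holds for $k$, and let $i+k+1\le n$. Judged by $J_k$, paying exactly $\Phi_i$ costs at most $\Phi_i+K'$. An action with $|x|^2<\Phi_i$ costs at least $\gamma\Phi_{i+1}$, which is larger by more than $\epsilon$. The claim follows.

**The network is imitated.** Consider a state of age zero in which $x_1$ is a code, and let $k<n$. Judged by $J_k$, the action of $\pi_{k+1}$ costs at most $K'+1$. An unlawful action, or one with $|x|^2\ge\Phi_1$, costs at least $\gamma\Phi_1$. Hence $\pi_{k+1}$ plays a code that continues $x_1$.

On these states, $\pi_0,\ldots,\pi_n$ therefore form the beginning of a formal $\epsilon$-run of the network, except that rewards are shifted by $-R$ and actions may depend on recent moves. This memory does not affect the proof of lemma 4.1. The choice at the comparison mode is determined by $A_0$, and the score bounds then hold for every memory, by the same induction.

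Finally, for $z\in I$ let $s(z)$ have as $x_1$ the code of the entry move from $z$, and let all its other entries be a fixed vector of squared length $\Phi_1$. This state has age zero. Decoding $\pi_n(s(z))$ gives a u.m. selector for $A$. ∎

## VII. CONCLUSION AND DISCUSSIONS

The existence of approximate policy iteration on continuous spaces is equivalent to the existence of universally measurable selectors for all projective sets. It has exactly the consistency strength of an inaccessible cardinal. Restricting to smooth problems, or to linear quadratic problems with Borel initial policies, does not weaken the statement. For the exact algorithm, a single piecewise linear problem is already independent of ZFC. A general convergence theory within ZFC must therefore add hypotheses, as in [1], or change the algorithm, as in [7] and section V.

Our results concern nonrandomized policies and improvement at every state, and the counterexamples use degenerate noise. On compact spaces, noise that makes every $Q_{V^\pi}$ continuous removes the difficulty. We leave open whether the phenomenon occurs for real-analytic cube problems with a constant initial policy, and whether one piecewise linear problem can have the full strength of $\mathrm{Sel}$.
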